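# Convex sizing of bioreactor networks with arbitrary kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We choose the tank volumes in a network of bioreactors with given flows and diffusion so as to minimize a linear cost. The problem can have spurious local minima even with two tanks and concave kinetics. We prove that if there is a single reaction, it has an exact linear relaxation on every network and for all continuous kinetics, which may differ from tank to tank. This includes Monod growth with variable biomass and Haldane growth. A finite linear program yields a stable design within any prescribed tolerance of the global optimum. With two reactions, the problem is strongly NP-hard.

## 1. Introduction

We study how large to build each tank in a given network of bioreactors. Taylor, Rapaport and Dochain [1] optimize the influent of such a network by letting each reaction run no faster than its kinetics. Their relaxation is convex when the kinetics are concave. It treats the volumes as data, and under Monod growth it must treat the biomass as data too. We ask whether these quantities can also be optimized globally by convex programming. The obstacle is that they multiply the kinetics, which destroys concavity. We show that for one reaction the answer is yes, and that the kinetics need not be concave, monotone, or smooth.

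The nearest literature is on reactor design and enzyme placement. Optimal volumes have been found for tanks in series, by dynamic programming [4] or analytically [5, 6], and for two interconnected tanks [7]. General networks have been handled by branch and bound [8]. Linear programs over concentration levels appear in [9], where the number of reactors and their connections are unrestricted, so that the solution does not fit a prescribed network. The placement of an enzyme in a diffusive medium was optimized numerically in [10]. Khan and Li [11] recently proved that the total conversion is concave in the enzyme profile for linear kinetics, and that this fails for Michaelis–Menten kinetics. The convex models in [1–3] keep the reactor volumes fixed, and the envelope in [2] for Monod growth with variable biomass has no exactness guarantee. We know of no published exact convex formulation of sizing that covers arbitrary networks and kinetics.

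The contributions are the following.

- In Sections 3 and 4.2, we construct a linear relaxation and prove that it is always exact. The designs recovered from it are locally exponentially stable.
- In Section 4.3, we bound the size of a finite linear program that attains a given absolute or relative accuracy. The bounds do not depend on the kinetics.
- In Section 4.4, we show that the relaxation stays exact under $K$ budget or effluent constraints, provided the plant may be built as $K+1$ parallel trains.
- In Section 4.5, we show that sizing with two reactions is strongly NP-hard.

The relaxation is a version of the local marginal relaxation of discrete optimization [12]. That relaxation is known to be exact for submodular objectives, and we borrow the rounding by quantiles used in that theory [13]. Sizing is not submodular, and this rounding alone can fail where two streams merge. The new step is to repair the rounded point with two obstacle problems, one for the prices of the substrate and one for its concentrations.

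Throughout, the flows are fixed and all species are transported alike. In Section 5, we apply the results to the gradostat and to a transient model of wastewater treatment.

## 2. Setup

### 2.1. Network modeling

We use the network model of [1]. There are $s$ tanks, with external inflows $Q^{\rm in}_i$ and outflows $Q^{\rm out}_i$. For $i\ne j$, let $a_{ij}=Q_{ij}+d_{ij}\ge0$ be the flow plus the diffusion from $i$ to $j$, and set $a_{ii}=0$. We call $ij$ a pipe if $a_{ij}>0$. Define
$$
A_{ij}=-a_{ji}\quad(i\neq j),\qquad A_{ii}=Q^{\rm out}_i+\sum_j a_{ij}.
$$
This is the matrix $-N$ of [1]. Water is conserved, so $A\mathbf 1=Q^{\rm in}\geq 0$. We assume that every tank has a path to an outflow. Then $A$ is a nonsingular M-matrix: its off-diagonal entries are nonpositive and $A^{-1}\ge0$ [15]. Inequalities, minima, maxima, and positive parts of vectors are taken entrywise.

### 2.2. Microbial growth

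Tank $i$ has volume $V_i\ge0$ and state $\xi_i\in\mathbb R^m_+$. A tank of zero volume is a junction. There is one reaction, with stoichiometric vector $\kappa\in\mathbb R^m$. The first entry of $\xi_i$ is a substrate, $S_i$, and $\kappa_1=-1$. The dynamics are
$$
V_i\dot\xi_i=V_i\kappa\,\phi_i(\xi_i)-\sum_jA_{ij}\xi_j+Q_i^{\rm in}\xi_i^{\rm in}. \tag{1}
$$
We assume only that each $\phi_i:\mathbb R^m_+\to\mathbb R_+$ is continuous and vanishes when a consumed species is absent.

We reduce (1) using the standard reaction invariants $Z_i=\xi_i+\kappa S_i$ [16]. In steady state they solve the linear system $\sum_jA_{ij}Z_j=Q_i^{\rm in}(\xi_i^{\rm in}+\kappa S_i^{\rm in})$, and so do not depend on the volumes. Let
$$
g_i(x)=\phi_i\big((Z_i-\kappa x)^+\big),\qquad b_i=Q_i^{\rm in}S_i^{\rm in}.
$$
Each $g_i$ is continuous and nonnegative, with $g_i(0)=0$. The steady state equations become
$$
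V_i\,g_i(S_i)=(b-AS)_i,\qquad i=1,\dots,s. \tag{2}
$$

Conversely, a nonnegative solution of (2) gives a nonnegative steady state $\xi_i=Z_i-\kappa S_i$. To see this, let $z\in\mathbb R^s$ list the concentrations of one species. Wherever $z_i<0$, that species is not being consumed, so $(Az)_i\ge0$. Hence $w=(-z)^+$ satisfies $Aw\le0$, which forces $w=0$.

We call a pair $(V,S)\ge0$ satisfying (2) a *design*, and write $T=b-AS\ge0$ for its conversion rates. Fix $\bar S>0$ with $S_i^{\rm in}\le\bar S$ for all $i$. Then $b\le\bar SA\mathbf 1$, and every design has $S\le A^{-1}b\le\bar S\mathbf 1$.

### 2.3. Objectives

We allow any objective $c^\top V+f^\top T+\eta^\top S$ with volume costs $c>0$. The vectors $f$ and $\eta$ may have any signs. This covers the outflow of any species and the capture of biogas from any subset of the tanks, which are the linear objectives in [1].

The objective can be normalized. Adding $w^\top(T+AS-b)=0$ replaces $(f,\eta)$ with $(f+w,\eta+A^\top w)$, up to a constant. Both vectors are nonnegative if $w$ is a large multiple of $(A^\top)^{-1}\mathbf 1>0$. We then substitute
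$$
V_i\leftarrow V_i\,\big(c_i+f_ig_i(S_i)\big),\qquad g_i\leftarrow \frac{g_i}{c_i+f_ig_i}, \tag{3}
$$
which preserves (2). We therefore assume from here on that $c=\mathbf 1$, $f=0$, and $\eta\ge0$.

### 2.4. Problem statement

The sizing problem is
$$
\mathcal P\qquad \min\ \mathcal F(V,S)=\mathbf 1^\top V+\eta^\top S\quad\text{such that }(V,S)\text{ is a design}.
$$
The set of designs is closed and contains $(0,A^{-1}b)$, and the sublevel sets of $\mathcal F$ in it are bounded. The minimum, $\mathcal F^*$, is thus attained.

**Example 1 (A spurious local minimum).** Take two tanks in series with unit flow, $S_1^{\rm in}=8$, $\eta=(0,226)$, and the concave kinetics $g_1(x)=x/(1+8x)$ and $g_2(x)=x/(1+x)$. Eliminating the volumes gives
$$
\mathcal F=62+8/S_1-7S_1+S_1/S_2+225S_2,\qquad 0<S_2\le S_1\le 8.
$$
The point $S=(1,1/15)$ is a strict local minimum of cost $93$. The point $S=(8,\sqrt8/15)$, at which the first tank is not built, costs $7+60\sqrt2<92$.

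## 3. Convex relaxation

We relax $\mathcal P$ by letting each tank be divided into compartments, each labeled by a concentration from a set $\mathcal X\subseteq\mathbb R_+$. The variables are the following nonnegative functions, each with finite support.

- $\nu_i(x)$ is the fraction of every stream entering or leaving tank $i$ that passes through its compartment $x$.
- $v_i(x)$ is the volume of that compartment.
- $\gamma_{ji}(x',x)$ is the fraction of pipe $ji$ that runs from compartment $x'$ of tank $j$ to compartment $x$ of tank $i$.

Let $\bar g_i(x)=\max_{0\le x'\le x}g_i(x')$. Denote the total volumes and mean concentrations by
$$
\hat V_i=\sum_xv_i(x),\qquad \hat S_i=\sum_xx\,\nu_i(x).
$$
The relaxation $\mathcal P_{\rm R}(\mathcal X)$ minimizes $\mathcal F(\hat V,\hat S)$ such that, for all tanks, pipes, and labels,
$$
\sum_x\nu_i(x)=1,\qquad \sum_{x}\gamma_{ji}(x',x)=\nu_j(x'),\qquad \sum_{x'}\gamma_{ji}(x',x)=\nu_i(x), \tag{4}
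$$
$$
(b_i-A_{ii}x)\,\nu_i(x)+\sum_ja_{ji}\sum_{x'}x'\,\gamma_{ji}(x',x)\ \le\ \bar g_i(x)\,v_i(x). \tag{5}
$$

The left side of (5) is the substrate converted in one compartment. Thus (5) is the relaxed growth constraint of [1], imposed in each compartment with $\bar g_i$ in place of $g_i$. It is linear because $x$ is a label rather than a variable. When $\mathcal X$ is finite, $\mathcal P_{\rm R}(\mathcal X)$ is an ordinary linear program with $2|\mathcal X|$ variables per tank and $|\mathcal X|^2$ per pipe.

Suppose that $x\in\mathcal X^s$ and $V\ge0$ satisfy
$$
(b-Ax)_i\le V_i\,\bar g_i(x_i),\qquad i=1,\dots,s. \tag{6}
$$
Giving tank $i$ the single compartment $x_i$ then produces a feasible point of cost $\mathcal F(V,x)$. Every design satisfies (6), so $\mathcal P_{\rm R}(\mathbb R_+)$ is a relaxation of $\mathcal P$.

## 4. Exactness

Given a feasible point of $\mathcal P_{\rm R}(\mathcal X)$, define its quantiles
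$$
x_i(t)=\min\Big\{x:\ \sum_{x'\le x}\nu_i(x')\ge t\Big\},\qquad 0<t\le1.
$$
The function $x_i(\cdot)$ is nondecreasing and equals $x$ on an interval of length $\nu_i(x)$. The vector $x(t)$ takes finitely many values, at most $s|\mathcal X|$ if $\mathcal X$ is finite.

The vectors $x(t)$ cannot be used directly as concentrations. Suppose that tank 3 is a junction fed equally by tanks 1 and 2, and average two designs with concentrations $(3,1,2)$ and $(1,3,2)$. The quantiles are $(1,1,2)$ and $(3,3,2)$. The first requires tank 3 to create substrate. The second requires it to convert substrate, possibly at enormous cost. We therefore begin with a repair procedure.

### 4.1. Recovering a design

We need a classical fact about obstacle problems [14].

**Lemma 1.** *Let $B$ be a nonsingular M-matrix, $e\in\mathbb R^s_+$, and $o\in[0,\infty]^s$. The set $\{z\in\mathbb R^s:z\le o,\ Bz\le e\}$ has a greatest element. This element is nonnegative and nondecreasing in $o$, and for each $i$ it satisfies $z_i=o_i$ or $(Bz)_i=e_i$.*

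*Proof.* The set is closed, contains $0$, and is bounded above by $B^{-1}e$, so $\mathbf 1^\top z$ has a maximizer in it. The set is closed under entrywise maxima because the off-diagonal entries of $B$ are nonpositive. The maximizer is therefore the greatest element. If both constraints were slack at $i$, we could increase $z_i$ without violating any constraint. Finally, increasing $o$ enlarges the set. ∎

Let $u_i(x)=1/\bar g_i(x)\in(0,\infty]$. This is the least volume per unit of conversion that tank $i$ can achieve at a concentration of at most $x$, and it is nonincreasing in $x$. For a price $p\geq0$, let
$$
\sigma_i(p)=\min\{x\ge0:\ p\,g_i(x)\ge1\},
$$
with $\sigma_i(p)=\infty$ if there is no such $x$. If $\sigma_i(p)$ is finite, then $p\,g_i(\sigma_i(p))=1$, because $g_i$ is continuous and $g_i(0)=0$.

For any $x\in\mathbb R^s_+$, we define $\mathcal R(x)=(V,S)$ in three steps.

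1. Let $p=p(x)$ be the greatest vector with $A^\top p\le\eta$ and $p_i\le u_i(x_i)$ for all $i$.
2. Let $S$ be the greatest vector with $AS\le b$ and $S_i\le\sigma_i(p_i)$ for all $i$.
3. Let $V_i=p_i\,(b-AS)_i$.

In Step 1, $p_i$ is the cheaper of converting a unit of substrate in tank $i$ and passing it downstream. In Step 2, each tank removes substrate down to the lowest concentration affordable at that price. Computing $\mathcal R(x)$ takes two linear programs in $s$ variables and $s$ scalar equations. By Lemma 1,
$$
p(x)\ge0,\qquad p_i(x)\,\bar g_i(x_i)\le1,\qquad p(x)\text{ is nonincreasing in }x. \tag{7}
$$

**Lemma 2.** *For every $x\in\mathbb R_+^s$, $\mathcal R(x)$ is a design, and*
$$
\mathcal F(\mathcal R(x))\ \le\ \eta^\top x+p(x)^\top(b-Ax).
$$

*Proof.* By Lemma 1, $S\ge0$ and $V\ge0$. If $(b-AS)_i=0$, then $V_i=0$ and (2) holds. Otherwise $S_i=\sigma_i(p_i)$, so $p_ig_i(S_i)=1$ and (2) holds again.

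Let $r=\eta-A^\top p\ge0$. If $r_i>0$, then Lemma 1 gives $p_i=u_i(x_i)$. In this case some $x'\le x_i$ has $p_ig_i(x')=1$, and so $S_i\le\sigma_i(p_i)\le x_i$. It follows that $r^\top S\le r^\top x$. Hence
$$
\mathcal F(V,S)=p^\top b+r^\top S\le p^\top b+r^\top x=\eta^\top x+p^\top(b-Ax).\qquad∎
$$

The entries of $b-Ax$ in this bound may be negative, and the prices multiplying them are monotone in $x$. These are the two features we need.

### 4.2. The relaxation is always exact

**Theorem 1.** *For every $\mathcal X$ and every feasible point of $\mathcal P_{\rm R}(\mathcal X)$,*
$$
\int_0^1\mathcal F\big(\mathcal R(x(t))\big)\,dt\ \le\ \mathcal F(\hat V,\hat S). \tag{8}
$$
*Consequently, $\mathcal P_{\rm R}(\mathbb R_+)$ has optimal value $\mathcal F^*$, and for any of its optimal solutions, every design $\mathcal R(x(t))$ solves $\mathcal P$.*

*Proof.* Write $p(t)=p(x(t))$. By (7), each $p_i(\cdot)$ is a nonnegative, nonincreasing step function. For each pipe $ji$, let
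$$
\chi_{ji}(t)=\sum_{x'}x'\,\frac{\gamma_{ji}(x',x_i(t))}{\nu_i(x_i(t))}
$$
be the mean concentration that the pipe delivers to compartment $x_i(t)$.

Evaluate (5) at $x_i(t)$ and multiply by $p_i(t)/\nu_i(x_i(t))$. By (7), the right side is then at most $v_i(x_i(t))/\nu_i(x_i(t))$. Integrating over $t$ gives
$$
\int_0^1p_i(t)\Big(b_i-A_{ii}x_i(t)+\sum_ja_{ji}\chi_{ji}(t)\Big)dt\ \le\ \hat V_i. \tag{9}
$$

We next compare $\chi_{ji}$ with $x_j$. Fix $\theta\in(0,1]$. Then
$$
\int_0^\theta\chi_{ji}(t)\,dt=\sum_{x'}x'w(x'),\qquad\text{where}\quad w(x')=\int_0^\theta\frac{\gamma_{ji}(x',x_i(t))}{\nu_i(x_i(t))}\,dt .
$$
By (4), $0\le w\le\nu_j$ and $\sum_{x'}w(x')=\theta$. Among all functions with these two properties, $\sum_{x'}x'w(x')$ is smallest when the lowest labels are filled first, and it then equals $\int_0^\theta x_j(t)\,dt$. Therefore
$$
\int_0^\theta\chi_{ji}(t)\,dt\ \ge\ \int_0^\theta x_j(t)\,dt .
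$$
The function $p_i(\cdot)$ is a nonnegative combination of indicators of intervals $(0,\theta]$, so
$$
\int_0^1p_i(t)\chi_{ji}(t)\,dt\ \ge\ \int_0^1p_i(t)x_j(t)\,dt .
$$

Because $a_{ji}\ge0$, we may substitute this into (9) to obtain
$$
\int_0^1p_i(t)\,\big(b-Ax(t)\big)_i\,dt\le\hat V_i.
$$
We sum over $i$ and add $\eta^\top\hat S=\int_0^1\eta^\top x(t)\,dt$. This gives
$$
\int_0^1\Big(\eta^\top x(t)+p(t)^\top\big(b-Ax(t)\big)\Big)dt\ \le\ \mathcal F(\hat V,\hat S),
$$
and (8) follows from Lemma 2.

The integrand in (8) is at least $\mathcal F^*$, and $\mathcal P_{\rm R}(\mathbb R_+)$ is a relaxation, so its optimal value is $\mathcal F^*$. Each value of $x(t)$ is taken on an interval of positive length. At an optimal solution, the integrand must therefore equal $\mathcal F^*$ for every $t$. ∎

A solution of the steady state equations is of little use if it is unstable, which can happen under substrate inhibition. The repair procedure rules this out.

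**Corollary 1.** *Let $(V,S)=\mathcal R(x)$. Suppose that $\phi_i$ is continuously differentiable near the corresponding state $\xi_i$ whenever $V_i>0$. Then this state is a locally exponentially stable equilibrium of (1).*

*Proof.* If $V_i>0$, then $S_i=\sigma_i(p_i)$, so $g_i<g_i(S_i)$ on $[0,S_i)$. This property is unaffected by (3). We may thus return to the original volumes and kinetics and conclude that $g_i'(S_i)\ge0$.

At the junctions, (1) consists of linear algebraic equations. Eliminating them replaces $A$ with a Schur complement $\tilde A$, which is again a nonsingular M-matrix [15]. Let $D$ be the diagonal matrix of the positive volumes. In the coordinates given by the reaction invariants and $S$, the Jacobian is block triangular. Its diagonal blocks are $m-1$ copies of $-D^{-1}\tilde A$ and one copy of $-D^{-1}\tilde A-\mathrm{diag}[g_i'(S_i)]$. Each is the negative of a nonsingular M-matrix, and so is Hurwitz. ∎

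The inequality $g_i'\geq0$ is the derivative condition in Assumption 1 of [2]. Here it holds automatically at the computed design.

### 4.3. Finite grids

By Theorem 1, solving $\mathcal P_{\rm R}(\mathcal X)$ for a finite $\mathcal X$ and keeping the best of the designs $\mathcal R(x(t))$ gives a design that costs no more than the value of the linear program. We now bound that value.

Let $\omega$ solve $(A\omega)_i=A_{ii}$ for all $i$, that is,
$$
\omega_i=1+\sum_j\frac{a_{ji}}{A_{ii}}\,\omega_j ,
$$
and let $\rho=\max_i\omega_i$. The number $\omega_i\ge1$ is the mean number of tank visits made so far by the water in tank $i$. If the network has no cycles, then $\rho\le s$.

**Theorem 2.**

*(a) If $\mathcal X=\{0,h,\dots,Lh\}$ with $h=\bar S/L$, then the value of $\mathcal P_{\rm R}(\mathcal X)$ lies between $\mathcal F^*$ and $\mathcal F^*+h\,\eta^\top\omega$.*

*(b) Let $0<\epsilon\le1$, $0<x_0\le\bar S$, and $\Lambda=1+\log(2\bar S/x_0)$. Let*
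$$
\beta=e^{\epsilon/(2\rho\Lambda)},\qquad L=\lceil2\rho\Lambda^2/\epsilon\rceil,\qquad \mathcal X=\{x_0,\,x_0\beta,\dots,x_0\beta^L\}.
$$
*Then the value of $\mathcal P_{\rm R}(\mathcal X)$ lies between $\mathcal F^*$ and $e^{\epsilon}\,(\mathcal F^*+x_0\,\eta^\top\mathbf 1)$.*

*Proof.* The lower bounds follow from Theorem 1. For the upper bounds, we start from an optimal design $(V,S)$ and construct a grid point satisfying (6). The idea is to raise the downstream concentrations enough to absorb the upstream rounding errors.

(a) Let $y=S+h(\omega-\mathbf 1)$, so that $(Ay)_i=(AS)_i+h\sum_ja_{ji}$. Round each entry of $y$ up to a multiple of $h$ and call the result $z$. The rounding lowers $(Ay)_i$ by at most $h\sum_ja_{ji}$. Hence $Az\ge AS$ and $S\le z\le S+h\omega$.

Let $x=\min(z,\bar S\mathbf 1)\in\mathcal X^s$, and note that $x\ge S$. If $x_i=z_i$, then $(Ax)_i\ge(Az)_i\ge(AS)_i$. If $x_i=\bar S$, then $(Ax)_i\ge\bar S(A\mathbf 1)_i\ge b_i\ge(AS)_i$. In both cases
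$$
(b-Ax)_i\le V_ig_i(S_i)\le V_i\bar g_i(x_i).
$$
Thus $(V,x)$ satisfies (6), and it costs at most $\mathcal F^*+h\,\eta^\top\omega$.

(b) Let $\ell_i(z)=b_i+\sum_ja_{ji}z_j$, so that $(b-Az)_i=\ell_i(z)-A_{ii}z_i$. Set
$$
S'=S+x_0\mathbf 1,\qquad Y=\bar S\,(\mathbf 1+\omega/\rho).
$$
Both vectors are at least $S$ and have entries in $[x_0,2\bar S]$. From $A\mathbf 1\ge0$ and $b\le\bar SA\mathbf 1$, we get
$$
\ell_i(S')\le A_{ii}S'_i+T_i,\qquad \ell_i(Y)\le A_{ii}\big(Y_i-\bar S/\rho\big)\le e^{-1/(2\rho)}A_{ii}Y_i .
$$

Let $\lambda=\epsilon/\Lambda\in(0,1)$ and $y_i=(S_i')^{1-\lambda}Y_i^{\lambda}$. Because $x_0\beta^L\ge2\bar S$, there is an $x\in\mathcal X^s$ with $y\le x\le\beta y$. It satisfies $x\ge S$ and
$$
y_i/S'_i\le x_i/S'_i\le\beta\,(2\bar S/x_0)^\lambda\le e^{\lambda\Lambda}=e^\epsilon .
$$
By Hölder's inequality and $\beta=e^{\lambda/(2\rho)}$,
$$
\ell_i(x)\le\beta\,\ell_i(y)\le\beta\,\ell_i(S')^{1-\lambda}\ell_i(Y)^\lambda\le A_{ii}y_i\Big(1+\frac{T_i}{A_{ii}S'_i}\Big)^{1-\lambda}\le A_{ii}x_i+e^\epsilon T_i .
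$$
Since $T_i\le V_i\bar g_i(x_i)$, the pair $(e^\epsilon V,x)$ satisfies (6). It costs at most $e^\epsilon\mathcal F(V,S')$, which is the stated bound. ∎

In (b), the grid grows linearly in $\rho/\epsilon$ and only polylogarithmically in $1/x_0$. A relative error $\epsilon$, plus an exponentially small absolute error, is therefore achieved by a linear program of size polynomial in $s$, $\rho$, and $1/\epsilon$. Heavy recirculation or diffusion increases $\rho$, and with it the size of the grid.

### 4.4. Side constraints

A designer may face a budget or a discharge limit. Such constraints can make sizing hard. Take parallel tanks with flows $q_i$, $S_i^{\rm in}=2$, and $g_i(x)=x(2-x)^+$. By (2), either $S_i=2$, or $0<S_i<2$ and $V_i=q_i/S_i$. In the second case,
$$
V_i+q_iS_i-2q_i=q_i(S_i-1)^2/S_i. \tag{10}
$$
Hence $V_i+q_iS_i\ge2q_i$, with equality only if $(V_i,S_i)$ is $(0,2)$ or $(q_i,1)$. A design with $\sum_iV_i\le C$ and $\sum_iq_iS_i\le2\sum_iq_i-C$ thus exists if and only if some subset of the $q_i$ sums to $C$. Deciding this is NP-complete [17].

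The relaxation is nonetheless exact if the plant may be built in parallel trains. A *train* of weight $w$ is a copy of the network with all flows, diffusions, and volumes multiplied by $w$, which leaves the concentrations unchanged. Trains whose weights sum to one treat the original influent. Their total volumes and blended concentrations form a convex combination of designs.

**Corollary 2.** *Every convex combination of designs equals $(\hat V,\hat S)$ for some feasible point of $\mathcal P_{\rm R}(\mathbb R_+)$. Conversely, for every feasible point, some convex combination of designs is entrywise at most $(\hat V,\hat S)$.*

*In particular, add $K$ constraints $H_V\hat V+H_S\hat S\le e$, where $H_V,H_S\ge0$. The optimal value of the relaxation is then the optimal cost of meeting these constraints with parallel trains, and $K+1$ trains suffice.*

*Proof.* The first claim holds because the relaxation is convex. For the second, let $\mathcal K\subseteq\mathbb R_+^{2s}$ be the convex set of vectors that are entrywise at least some convex combination of designs.

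We first check that $\mathcal K$ is closed. Take a convergent sequence in $\mathcal K$. By Carathéodory's theorem, each term is at least a combination of $2s+1$ designs. Pass to a subsequence along which the weights converge. The designs with positive limiting weight are bounded, and so converge to designs along a further subsequence. The remaining terms are nonnegative and can be dropped. The limit is therefore in $\mathcal K$.

If $(\hat V,\hat S)\notin\mathcal K$, strict separation gives $(c,\eta)\ge0$ and $\delta>0$ such that
$$
c^\top\hat V+\eta^\top\hat S+\delta\le c^\top V+\eta^\top S\qquad\text{for every design }(V,S).
$$
After halving $\delta$, we may increase $c$ slightly so that $c>0$. Multiplying $V_i$ and $v_i$ by $c_i$ and dividing $g_i$ by $c_i$ preserves (2) and (5). The inequality then contradicts Theorem 1.

Finally, given any finite set of trains that meets the constraints, we reoptimize the weights. This is a linear program on a simplex with $K$ further inequalities, so it has a solution with at most $K+1$ nonzero weights. ∎

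Up to increasing volumes and concentrations, the relaxation thus describes the convex hull of all designs.

### 4.5. Two reactions

The model in [1] allows several reactions. Unless P = NP, no guarantee like Theorem 2 is possible in that generality.

**Theorem 3.** *With two species and two mass action reactions, it is NP-hard to compute the optimal sizing cost to within $1/5$. This holds without side constraints, on acyclic networks with two layers, and with all data being ratios of polynomially bounded integers.*

*Proof.* We reduce from the maximum cut problem [17]. Take a graph with $E$ edges and degrees $q_i\ge1$, and let $U$ be the least number of edges left uncut by a bipartition. The species are $S$ and $X$. The reactions are $S+X\to2X$ and $S+X\to\emptyset$, each with rate $SX$ in the tanks that host it.

Each vertex $i$ is a tank that hosts only the first reaction. It has inflow $q_i$ of composition $(2,0)$ and sends a unit flow to each incident edge. Each edge $e=ij$ is a tank that hosts only the second reaction. It has a further unit inflow of composition $(0,2)$ and an outflow of $3$. With $\epsilon=1/(24E)$, the objective is
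$$
4E\sum_i\big(V_i+q_iS_i-2q_i\big)+\sum_e\Big(\epsilon^3V_e+\tfrac32(S_e+X_e)\Big).
$$
The mass balances give $X_i=2-S_i$ and $3(S_e-X_e)=2(S_i+S_j-3)$. Therefore
$$
\tfrac32(S_e+X_e)=|S_i+S_j-3|+3\min(S_e,X_e). \tag{11}
$$

Given a bipartition, set $(V_i,S_i)$ to $(0,2)$ on one side and $(q_i,1)$ on the other. The vertex terms vanish, and $|S_i+S_j-3|$ is $0$ on cut edges and $1$ on the others. Each species enters edge tank $e$ at a rate of at least $2$, and the scarcer one at a rate of at most $3$. We can thus achieve $\min(S_e,X_e)=\epsilon$ with $V_e\le3/\epsilon^2$. The optimal cost is at most $U+6\epsilon E=U+1/4$.

Conversely, take any steady state. Let $z_i=2$ if $S_i=2$ and $z_i=1$ otherwise, and let $\delta_i=|S_i-z_i|$. By (10), the term of vertex $i$ is at least $2Eq_i\delta_i^2$. By (11), the edge terms sum to at least $U-\sum_iq_i\delta_i$. Since $2E\delta^2-\delta\ge-1/(8E)$ and $\sum_iq_i=2E$, the cost is at least $U-1/4$.

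An estimate of the optimal cost to within $1/5$ therefore determines the integer $U$. ∎

## 5. Examples

### 5.1. The gradostat

Let $\xi_i=(S_i,X_i)$, $\kappa=(-1,y)$, and $\phi_i=\mu_i(S_i,X_i)X_i/y$, where $y$ is the yield. In steady state, $X_i=y(\zeta_i-S_i)$, where $(A\zeta)_i=Q_i^{\rm in}(S_i^{\rm in}+X_i^{\rm in}/y)$. Under Haldane growth,
$$
g_i(x)=\frac{\mu^{\max}_i\,x\,(\zeta_i-x)^+}{k_i+x+x^2/k_i'},
$$
and Monod growth is the case $k_i'=\infty$.

On $[0,\zeta_i]$, the inequality $p\,g_i(x)\ge1$ says that a concave quadratic is nonnegative. Thus $g_i$ is unimodal, and $\sigma_i(p)$, when finite, is the smaller root of that quadratic. Under Monod growth,
$$
\bar g_i(x)=g_i\Big(\min\Big\{x,\ \sqrt{k_i^2+k_i\zeta_i}-k_i\Big\}\Big).
$$
Contois growth also leads to a quadratic, so every step of the method is explicit in all three cases.

Theorems 1 and 2 apply with any recirculation, bypasses, and diffusion. The tanks may have different growth parameters, and the feeds may have different strengths or be sterile. The biomass is not assumed constant, and a solution is not prevented from leaving some tanks unbuilt. By Corollary 1, the computed design is stable even under Haldane growth. This stability is local, and the same volumes may admit other equilibria.

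### 5.2. Wastewater treatment

Consider the transient model of [1] with one substrate and fixed volumes $V_i^0$. In [1], the active biomass $\bar X_i(n)$ in tank $i$ and period $n\in\{1,\dots,\tau\}$ is a parameter. Suppose instead that it can be set to any nonnegative level at a positive linear cost. The implicit Euler equations are
$$
\bar X_i(n)\,V_i^0\mu_i(S_i(n))=b_i(n)-\big(A(n)S(n)\big)_i+\frac{V_i^0}{\Delta}\big(S_i(n-1)-S_i(n)\big).
$$
These are the equations (2) for a network with one tank for each pair $(i,n)$ and an added flow $V_i^0/\Delta$ from $(i,n-1)$ to $(i,n)$. The biomass plays the role of the volume.

An initial condition becomes an inflow in the first period, with a matching outflow in the last. The periodic condition $S(0)=S(\tau)$ instead closes the added flows into cycles. In both cases the enlarged network satisfies the assumptions of Section 2.1. The relaxation is therefore exact for every step size and every horizon.

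Lemma 2 also bears on how the cost of treatment can be shared among dischargers. Let $\mathcal F^*(b)$ be the optimal cost as a function of the loads, with $A$, $\eta$, and the $g_i$ held fixed, as they are in this example.

**Corollary 3.** *Suppose that $b$ and $b'$ both lie between $b^-\geq0$ and $b^+$, and that $b^-+b^+=b+b'$. Then*
$$
\mathcal F^*(b^-)+\mathcal F^*(b^+)\le\mathcal F^*(b)+\mathcal F^*(b').
$$

*Proof.* Let $(V,S)$ and $(V',S')$ be optimal for $b$ and $b'$. Let $x^-=\min(S,S')$, $x^+=\max(S,S')$, and $p^\pm=p(x^\pm)$. These prices do not depend on the loads, and $p^-\ge p^+$.

Fix $i$, and suppose by symmetry that $S_i\le S_i'$. By (2) and (7),
$$
\begin{aligned}
V_i+V_i'&\ge p_i^-(b-AS)_i+p_i^+(b'-AS')_i\\
&\ge p_i^-(b^--Ax^-)_i+p_i^+(b^+-Ax^+)_i .
\end{aligned}
$$
The second inequality holds because the sum of the two bracketed terms is unchanged, and the one with the larger price does not increase. We sum over $i$, add $\eta^\top(S+S')=\eta^\top(x^-+x^+)$, and apply Lemma 2 with the loads $b^-$ and $b^+$. ∎

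Thus the cost of accepting an extra load never increases when the other loads grow. In particular, the cost of serving a set of dischargers is a submodular set function. By [18], its Shapley value divides the total so that no group pays more than it would if the network were optimized for that group alone.

## 6. Conclusion

With one reaction and fixed flows, the sizing of a bioreactor network has an exact linear relaxation, whatever the kinetics and the topology. Finite versions of the relaxation give stable designs with explicit optimality guarantees. The two main restrictions have a reason: the problem becomes NP-hard with a second reaction, or with side constraints on a single train.

We have not tested the linear programs numerically, and coarser grids than those of Theorem 2 may suffice in practice. Biomass decay and settlers remove the reaction invariant used in Section 2.2, and we do not know whether an exact relaxation exists for them. It is also open whether the dependence on $\rho$ can be removed, which would matter for fine discretizations of continuous media.
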